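# Exponentially Convergent Sum of Squares Bounds over the Euler–Lagrange Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the global minimum of an integral functional with polynomial integrand by sums of squares (SOS), working modulo total divergences and the differential ideal of the Euler–Lagrange equations. We treat Dirichlet problems on bounded, simply connected domains with smooth algebraic boundary. The integrand must satisfy the strict Legendre–Hadamard condition, the infimum must be attained at a smooth map, and the relaxation must contain sufficiently large a priori bounds on derivatives. We prove that, once a fixed finite number of derivatives is used, the bounds converge to the minimum exponentially fast in the degree. Thus accuracy $\varepsilon$ is reached by a semidefinite program of size polynomial in $\log(1/\varepsilon)$, with constants depending on the problem. Convexity, uniqueness and nondegeneracy are not assumed, and all dimensions are allowed. We obtain the same rate for polynomial control-affine problems with quadratic control cost and free endpoint. Examples show that the rate is optimal and that it fails without the Euler–Lagrange ideal.

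**Key Words:** Sum of squares, gradient ideal, Euler–Lagrange equations, occupation measures, optimal control, convergence rate.

## 1. Introduction

Our subject is the variational problem

$$f^*=\inf_u F[u],\qquad F[u]=\frac1{|\Omega|}\int_\Omega f(x,u,\nabla u)\,dx. \tag{1.1}$$

Here $\Omega=\{g>0\}\subset\mathbb R^n$, both $f$ and $g$ are polynomials, and $u\in C^1(\bar\Omega;\mathbb R^m)$ vanishes on $\partial\Omega$. Polynomial boundary data reduce to this case by subtraction.

Lower bounds for $f^*$ can be computed by semidefinite programming (SDP), using occupation measures or the dual SOS certificates [3, 11, 14]. Two difficulties arise. First, the bounds may converge to the wrong number. They are sharp for jointly convex integrands [8], and for integrands convex in $\nabla u$ when $m=1$ or $n=1$, but gaps occur when $m,n\ge2$ [7, 12]. Second, the known general rates are slow. For related hierarchies in optimal control, Korda, Henrion and Jones [10] proved a doubly logarithmic rate. Schlosser, Tacchi and Lazarev [22] proved polynomial rates under regularity assumptions. Fantuzzi and Fuentes [6] obtain convergence by another route, in which a mesh is refined.

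For a polynomial on $\mathbb R^n$, Demmel, Nie and Sturmfels [5] showed how much is gained by working modulo the gradient ideal. If the infimum is attained, their hierarchy converges, and it terminates when the ideal is radical. Nie [18] removed that last hypothesis. The reason is that a polynomial is constant on each component of its critical set.

We carry this idea over to (1.1). Termination is then impossible in general (Example 6.1), and exponential convergence takes its place.

Introduce variables $u_\alpha=(u^1_\alpha,\dots,u^m_\alpha)$ for the derivatives $\partial^\alpha u$. Let $J^k$ be the space of jets $z=(x,u_\alpha)_{|\alpha|\le k}$, and write $j^ku(x)$ for the jet of a map. The total derivatives and the Euler–Lagrange expression are

$$D_i=\frac{\partial}{\partial x_i}+\sum_{\alpha,a}u^a_{\alpha+e_i}\frac{\partial}{\partial u^a_\alpha},\qquad E^a=\sum_iD_i\frac{\partial f}{\partial u^a_{e_i}}-\frac{\partial f}{\partial u^a}.$$

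The second order part of $E$ is $\sum A^{ij}u_{e_i+e_j}$, with symmetric matrices $A^{ij}=A^{ji}$. We assume:

**(A1)** $\Omega$ is bounded, connected and simply connected, and $\nabla g\ne0$ wherever $g=0$.

**(A2)** For $x\in\bar\Omega$ and all $(u,\nabla u)$, the matrix $A(\xi)=\sum A^{ij}\xi_i\xi_j$ is positive definite when $\xi\ne0$.

The *Euler–Lagrange ideal* $\mathcal I$ is generated by the $D^\alpha E^a$. Let $\mathcal X$ be the set of fields $g_{x_i}D_j-g_{x_j}D_i$ and $gD_i$, all of which are tangent to $\partial\Omega$. The *boundary ideal* $\mathcal B$ is generated by $g$ and the polynomials $X_1\cdots X_su^a$ with $s\ge0$ and $X_i\in\mathcal X$. On $J^k$ we keep the generators with $|\alpha|\le k-2$ and $s\le k$.

Fix $R>0$, and fix $R_0$ with $\bar\Omega\subset[-R_0,R_0]^n$. Put $r_j=R^{j+1}j!$. Let $\mathcal Q$ be the quadratic module generated by $g$, the $R_0^2-x_i^2$ and the $r_{|\alpha|}^2-(u^a_\alpha)^2$. A subscript $N$ on $\mathcal Q$, $\mathcal I$ or $\mathcal B$ means that every summand has degree at most $2N$. Define $f^*_{k,N}$ as the supremum of all $\gamma$ such that

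$$f-\gamma-\operatorname{Div}P\in\mathcal Q_N+\mathcal I_N,\qquad -P\cdot\nabla g\in\mathcal Q_N+\mathcal B_N \tag{1.2}$$

on $J^k$. Here $P$ is a vector of polynomials on $J^{k-1}$ of degree at most $N$, and $\operatorname{Div}P=\sum D_iP_i$. For fixed $k$ this is an SDP of size polynomial in $N$.

Let $S$ be the set of smooth solutions of $E[u]=0$, $u|_{\partial\Omega}=0$, which satisfy $|\partial^\alpha u^a|\le r_{|\alpha|}$ for all $\alpha$ and $a$. It is compact in $C^\infty(\bar\Omega)$, and its elements are analytic. Put $f_S=\min_SF$.

**Theorem 1.1** *Assume (A1), (A2) and $S\ne\emptyset$. There is $k_0$ such that, for each $k\ge k_0$, there are $C,c>0$ with*

$$0\le f_S-f^*_{k,N}\le Ce^{-cN}\qquad\text{for all large }N.$$

*If the infimum in (1.1) is attained at a map in $C^{2,\theta}(\bar\Omega)$, $0<\theta<1$, then $S\neq\emptyset$ and $f_S=f^*$ for all large $R$.*

The set $S$ may be infinite and singular. Our proof does not give explicit values for $k_0$, $C$ or $c$.

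Section 2 shows that a certificate with analytic coefficients, valid only near a certain compact set, yields an exponential rate. Analytic SOS certificates are also used for degree bounds in finite-dimensional problems by Zhao and Gan [25]. Section 3 constructs such a certificate along $S$, and Section 4 proves Theorem 1.1. Optimal control is treated in Section 5, examples in Section 6, and remaining questions in Section 7.

## 2. Tools from Moment Theory

We work in a setting that also covers Section 5. Let $z''\subset z'\subset z$ be sets of variables containing $x$. Let $D_i:\mathbb R[z']\to\mathbb R[z]$ be derivations with $D_ix_j=\delta_{ij}$ and $D_i\mathbb R[z'']\subset\mathbb R[z']$. For jets, these sets consist of the variables of order at most $k-2$, $k-1$ and $k$.

The module $\mathcal Q$ is generated by $g$ and the quadratic inequalities defining a box $\mathbb B$. The ideals $\mathcal I$ and $\mathcal B\ni g$ have fixed generators. Let $K$ and $B$ be the compact sets defined by $\mathcal Q+\mathcal I$ and $\mathcal Q+\mathcal B$. For $f\in\mathbb R[z']$, let $f_N^*$ be the value of (1.2), with $P\in\mathbb R[z']^n$. By Putinar's theorem [20], a polynomial positive on $K$ lies in $\mathcal Q+\mathcal I$, and likewise for $B$.

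An *admissible sequence* consists of pairs $(\lambda_N,\nu_N)$ of functionals on polynomials of degree at most $2N$, given for infinitely many large $N$. We require that $\lambda_N\ge0$ on $\mathcal Q_N+\mathcal I_N$, that $\nu_N\ge0$ on $\mathcal Q_N+\mathcal B_N$, and that

$$\lambda_N(1)=1,\qquad \lambda_N(\operatorname{Div}P)=-\nu_N(P\cdot\nabla g)\quad(\deg P\le N). \tag{2.1}$$

Taking $P=\nabla g$ gives $\nu_N(1)\le C\lambda_N(1)$. The product Chebyshev polynomials of $\mathbb B$ satisfy $1-T_\alpha^2\in\mathcal Q_{|\alpha|}$. Expanding in them gives

$$|\lambda_N(p)|+|\nu_N(p)|\le CN^C\sup_{\mathbb B}|p|\qquad(\deg p\le N). \tag{2.2}$$

Call a polynomial $p$ *tame* if, for some $\eta>0$, the numbers $\lambda_N(p^{2j})$ with $j\le\eta N$ are bounded. The *carrier* of the sequence is

$$Z=\{z\in K:\ |p(z)|\le1\text{ for all tame }p\}.$$

The inequalities below that involve $j$ have certificates of degree $O(j)$. We may therefore apply $\lambda_N$ or $\nu_N$ to them when $j/N$ is small.

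**Lemma 2.1** *If $|p|<1$ on $Z$, then $p$ is tame.*

*Proof.* By compactness, there are tame $p_1,\dots,p_l$ and $\delta>0$ such that $|p|<1$ on $K\cap\{\max|p_i|\le1+\delta\}$. For large $s$, and then large $t$,

$$a:=p^{2s}<b:=\frac{1+\sum p_i^{2t}}{l+1}\qquad\text{on }K.$$

Hence $b^j-a^j=(b-a)\sum a^ib^{j-1-i}$ has a certificate of degree $O(j)$. By Hurwitz's SOS form of the arithmetic–geometric mean inequality, $(1+\sum p_i^{2tj})/(l+1)-b^j$ is SOS. So $\lambda_N(p^{2sj})$ is bounded. The other exponents follow because $1+p^{2i'}-p^{2i}$ is SOS for $i\le i'$. $\square$

In particular $Z\ne\emptyset$, since the constant $2$ is not tame. Carriers obey a maximum principle.

**Lemma 2.2** *Let $\varphi(z')$ be a $C^1$ function, $w(x)$ a polynomial vector field, and $t\in\mathbb R$. Suppose that $w\cdot D\varphi>0$ on $Z\cap\{\varphi\ge t\}$ and that $w\cdot\nabla g>0$ on $B\cap\{\varphi\ge t\}$. Then $\varphi\le t$ on $Z$.*

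*Proof.* Suppose $\max_Z\varphi>t$. Increase $t$ slightly, approximate $\varphi$ in $C^1$, and change its values affinely. We may then assume that $\varphi$ is a polynomial, $\varphi>0$ on $\mathbb B$, and $t=1$.

By Weierstrass approximation there are a square $\sigma$ and $c>0$ such that $h=w\cdot D\varphi+\sigma(1-\varphi^2)>2c$ on $Z$. There is also a polynomial $p$ with $|p|<1/2$ on $Z$ and $h-2c+cp^2>0$ on $K$.

Choose an integer $l\geq1$ with $\varphi<2^l$ on $K$. Since $2p$ is tame,

$$\lambda_N(p^2\varphi^{2j})\le\lambda_N(\varphi^{2j})+4^{lj}\lambda_N(p^{2lj})\le\lambda_N(\varphi^{2j})+C.$$

Also $1-\varphi^{2j}(1-\varphi^2)$ is SOS. Multiplying the certificate for $h-2c+cp^2$ by $\varphi^{2j}$ therefore gives

$$\lambda_N(\varphi^{2j}\,w\cdot D\varphi)\ge c\,\lambda_N(\varphi^{2j})-C.$$

Similarly, $\varphi\,w\cdot\nabla g+\sigma'(1-\varphi^2)>0$ on $B$ for some square $\sigma'$, so $\nu_N(\varphi^{2j+1}w\cdot\nabla g)\ge-C$. Now (2.1) with $P=\varphi^{2j+1}w$ yields

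$$\big((2j+1)c-C\big)\lambda_N(\varphi^{2j})\le C(2j+1).$$

Thus $\varphi$ is tame, which contradicts $\max_Z\varphi>1$. $\square$

An *analytic certificate* for $h$, on an open set in $z'$-space, is a pair of identities

$$h=\sum a_i^2+\sum b_i\iota_i+\operatorname{Div}P,\qquad -P\cdot\nabla g=\sum a_i'^2+\sum b_i'\iota_i'. \tag{2.3}$$

Here $\iota_i,\iota_i'\in\mathbb R[z']$ are generators of $\mathcal I$ and $\mathcal B$ respectively. The coefficients $a_i,b_i,a_i',b_i',P_i$ are real analytic functions of $z''$.

We say that $h$ has a *stable certificate* if, for $0<\varepsilon\le1$, the functions $h+\varepsilon$ have analytic certificates with the following properties. They hold on a common open set and have a bounded number of terms. Their coefficients lie in one finite-dimensional space and have norm $O(\varepsilon^{-\kappa})$ for some $\kappa$.

**Proposition 2.3** *Suppose that, for every admissible sequence, $f-\gamma_0$ has a stable certificate near the projection $Z'$ of the carrier to $z'$-space. Then $f_N^*\ge\gamma_0-Ce^{-cN}$ for some $C,c>0$ and all large $N$.*

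*Proof.* Consider the cone of pairs $(\sigma+\operatorname{Div}P,\ \sigma'+P\cdot\nabla g)$ with $\sigma\in\mathcal Q_N+\mathcal I_N$ and $\sigma'\in\mathcal Q_N+\mathcal B_N$. It has $(1,1)$ as an interior point. If $f^*_N<\infty$, it does not contain $(f-f_N^*-e^{-N},0)$. We may assume this happens for infinitely many $N$. Separation and the bound $\nu_N(1)\le C\lambda_N(1)$ then give an admissible sequence with $\lambda_N(f)\le f_N^*+e^{-N}$.

For $p\in\mathbb R[z']$, the choice $P=p^{2j}\nabla g$ gives $\nu_N(p^{2j})\le Cj\,\lambda_N(p^{2j-2})$. If $|p|<1$ on $Z'$, apply Lemma 2.1 to a slightly larger multiple of $p$. It follows that $\nu_N(p^{2j})$ is also bounded for small $j/N$.

We claim that for each bounded neighborhood $W$ of $Z'$ there is $\eta>0$ with

$$|\lambda_N(p)|+|\nu_N(p)|\le CN^C\sup_W|p|\qquad(p\in\mathbb R[z'],\ \deg p\le\eta N). \tag{2.4}$$

Choose $\varphi\in\mathbb R[z']$ with values in $[0,1]$ on the box, such that $\varphi<1/8$ on $Z'$ and $\varphi>7/8$ on the part of the box outside $W$. Split the binomial expansion of $(\varphi+(1-\varphi))^{2j}$ as

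$$1=\chi+(8\varphi)^j\psi,$$

where $\chi$ collects the terms in which $\varphi$ has exponent less than $j$. On the box, $0\le\chi\le1$ and $0\le\psi\le2^{-j}$, and $\chi\le2^{-j}$ outside $W$.

Take $j=\lfloor\eta'N\rfloor$ with $\eta'$ small. Since $W$ contains a ball, $\sup_{\mathbb B}|p|\le C^{\deg p}\sup_W|p|$. For $\eta$ small, both $p\chi$ and $p\psi$ are therefore bounded on the box by $\sup_W|p|$. Apply (2.2) to $p\chi$. Apply Cauchy–Schwarz to $(8\varphi)^j\cdot p\psi$, followed by (2.2). This proves (2.4).

Real compact sets are polynomially convex. By the Bernstein–Walsh–Siciak theorem [23], a function analytic near such a set is approximated in $C^1$, on a fixed neighborhood, by polynomials of degree $j$ with error $O(e^{-cj})$.

Replace a basis of the coefficient space by such polynomials in $z''$, of degree a small multiple of $N$. The identities (2.3) for $f-\gamma_0+\varepsilon$ then hold up to polynomial residuals of size $O(\varepsilon^{-2\kappa}e^{-cN})$ on some $W$. Apply $\lambda_N$ to the first identity and $\nu_N$ to the second. By (2.1) and (2.4),

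$$\lambda_N(f)\ge\gamma_0-\varepsilon-CN^C\varepsilon^{-2\kappa}e^{-cN}.$$

Choose $\varepsilon=e^{-cN/(2\kappa+1)}$. $\square$

## 3. Integrands over Their Solution Sets

Let $\Sigma_k=\{j^ku(x):x\in\bar\Omega,\ u\in S\}$. The corresponding set $\Sigma$ of infinite jets is homeomorphic to $\bar\Omega\times S$. Let $\mathcal O$ be the union, over $k$, of the rings of germs of analytic functions along $\Sigma_k$. An element of $\mathcal O$ that is positive on $\Sigma$ is a square. In this section $\mathcal I$ and $\mathcal B$ denote the ideals generated in $\mathcal O$.

The next result is our counterpart of [5, Theorem 3.5].

**Theorem 3.1** *Assume (A1), (A2) and $S\ne\emptyset$. Then $f-f_S$ has a stable certificate on a neighborhood of $\Sigma_k$, for some $k$.*

The proof uses three lemmas and a reduction to finite dimension.

### 3.1. An algebraic form of ellipticity

The first lemma replaces Gårding's inequality. Its averaging argument is in the spirit of Reznick [21].

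**Lemma 3.2** *Let $A$ range over a compact set of symbols that are positive definite for $\xi\neq0$. There is $r\ge2$ with the following property. Let $s\ge r$, let $\Pi\subset\mathbb R^n$ be a hyperplane, and let $H$ be a real Hilbert space. A symmetric $s$-linear map $h:(\mathbb R^n)^s\to H^m$ is zero if*

(i) *$Ah:=\sum A^{ij}h(e_i,e_j,\cdot)=0$, and*

(ii) *$\langle h^a(X,I),h^b(X',J)\rangle=\langle h^a(X',I),h^b(X,J)\rangle$ for $(s-1)$-tuples $I,J$, whenever $X,X'\in\Pi$ or all vectors of $I$ lie in $\Pi$.*

*Proof.* The case $n=1$ follows from (i). Otherwise rotate so that $\Pi=\{\xi_n=0\}$, and write $\xi=(\xi',\xi_n)$. Denote the components of $h$ by $h_\alpha$, and call $\alpha$ *low* if $\alpha_n\le1$.

By (ii), for low $\alpha,\beta$ the number $\langle h^a_\alpha,h^b_\beta\rangle$ depends only on $a$, $b$ and $\alpha+\beta$. Assign this number to the matrix whose only nonzero entry is $\xi^{\alpha+\beta}$, in position $(a,b)$. This defines a functional $\omega$. It satisfies $\omega(q^Tq)\ge0$ for every row $q$ of forms of degree $s$ and of degree at most one in $\xi_n$.

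Pair the equation $\sum A^{ij}h_{\gamma+e_i+e_j}=0$ with $h_\beta$, where $\beta_n=\gamma_n=0$. In the term $i=j=n$, use (ii) to move one $e_n$ to the other factor. With $l=s-1$, we obtain $\omega(|\xi'|^{2l}A(\xi))=0$.

Let $y$ be uniformly distributed on the unit sphere of $\mathbb R^{n-1}$. Then $\mathbb E(y\cdot\xi')^{2l}=\kappa_l|\xi'|^{2l}$, where $\kappa_{l+1}/\kappa_l\to1$. Differentiation gives

$$\mathbb E\,y_i(y\cdot\xi')^{2l+1}=\kappa_{l+1}\xi_i|\xi'|^{2l},\qquad \mathbb E\,y_iy_j(y\cdot\xi')^{2l+2}=\kappa_{l+2}\frac{(2l+2)\xi_i\xi_j+\delta_{ij}|\xi'|^2}{2l+3}|\xi'|^{2l}.$$

Hence, for symmetric matrix quadratic forms $A'$,

$$\mathbb E\big[(y\cdot\xi')^{2l}A'((y\cdot\xi')y,\xi_n)\big]=\kappa_l|\xi'|^{2l}(\Phi_lA')(\xi),$$

where the linear maps $\Phi_l$ tend to the identity. For small $c>0$ and large $l$, uniformly in $A$ and $\Pi$, the form $A'=\Phi_l^{-1}(A-c|\xi|^2\mathrm{Id})$ is positive semidefinite.

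A positive semidefinite matrix form in two variables is a sum of terms $q^Tq$ [4]. Apply this to $(t,\xi_n)\mapsto A'(ty,\xi_n)$ and average over $y$. We get $\omega(|\xi'|^{2l}|\xi|^2\mathrm{Id})\le0$, so all low components of $h$ vanish. The others vanish by (i) and induction on $\alpha_n$, since $A^{nn}$ is invertible. $\square$

Fix $r$ for the symbols that occur on $\Sigma$. Gram matrices of trace one form a compact set. So if $s=r$ and (ii) holds for all vectors, then

$$\|h\|\le C\|Ah\|. \tag{3.1}$$

### 3.2. Reduction to finite dimension

We use a Lyapunov–Schmidt reduction, as in Simon [24]. For $u\in S$, the linearization $L_u$ of $E$ is a Fredholm operator from $C^{2,\theta}$ maps with zero boundary values to $C^\theta$ maps. Its range is the $L^2$-annihilator of its kernel. By compactness there is $d$ such that the space $Y$ of polynomial maps of degree at most $d$ spans every cokernel. Thus

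$$M=\{u\text{ near }S:\ u|_{\partial\Omega}=0,\ E[u]\in Y\}$$

is a finite-dimensional analytic manifold. Its tangent spaces are $T_u=\{w:w|_{\partial\Omega}=0,\ L_uw\in Y\}$.

Morrey's theorem [16] says that $C^{2,\theta}$ solutions of analytic strongly elliptic systems are analytic in the interior, and up to any analytic portion of the boundary that carries analytic Dirichlet data. It implies that $(x,u)\mapsto u(x)$ is analytic near $\bar\Omega\times M$. Indeed, a local parametrization $u_\zeta$ of $M$ extends holomorphically in $\zeta$, and so is harmonic in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. Adding the Laplacian in these variables to the equation gives a strongly elliptic system for small $\operatorname{Im}\zeta$, to which the theorem applies.

Choose $\ell\ge\max(r,d+2)$ so that the map $(x,u)\mapsto j^\ell u(x)$ is immersive at the points of $\bar\Omega\times S$ and injective on that set. Immersivity at some finite order follows from analyticity and compactness. It separates nearby pairs, and a second compactness argument separates the remaining pairs.

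Nearest point projection in the fibers of $J^\ell$ now defines an analytic map $\mathbf c$ from a neighborhood of $\Sigma_\ell$ to $M$. Put

$$v_\alpha=u_\alpha-(\partial^\alpha\mathbf c)(x),\qquad \delta_s=\sum_{|\alpha|\le s}|v_\alpha|^2.$$

Here $\partial^\alpha$ acts on the function $\mathbf c(z)\in M$. By construction, $(v_\alpha)_{|\alpha|\le\ell}$ is orthogonal to the $\ell$-jets at $x$ of the elements of $T_{\mathbf c}$.

Let $\mathcal J_s\subset\mathcal O$ be the ideal generated by the $v_\alpha^a$ with $|\alpha|\le s$, and let $\mathcal J=\bigcup\mathcal J_s$. Linear differential operators act on $v$ by the rule $\partial^\alpha v=v_\alpha$. Taylor expansion about $z-v$, which is the jet of $\mathbf c$, gives

$$D_i[b(x,\mathbf c)]-b_{x_i}(x,\mathbf c)\in\mathcal J_{\ell+1},\qquad D_iv_\alpha-v_{\alpha+e_i}\in\mathcal J_{\ell+1} \tag{3.2}$$

for analytic $b$. Since $\partial^\alpha(E[\mathbf c])=0$ for $|\alpha|>d$, it also gives

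$$(\partial^\alpha L_{\mathbf c})v\in\mathcal I+\mathcal J_{|\alpha|+2}^2\qquad(|\alpha|>d). \tag{3.3}$$

Tangential derivatives of $\mathbf c$ vanish on $\partial\Omega$, and so are divisible by $g$. Hence

$$(X_1\cdots X_s)v\in\mathcal B\qquad(s\ge0,\ X_i\in\mathcal X). \tag{3.4}$$

### 3.3. Rigidity of the linearized problem

Fix $u\in S$, and write $L=L_u$ and $T=T_u$. Choose a basis $\tau_j$ of $T$. Let $\pi_j$ be the operators of order at most $\ell$ that give, in this basis, the orthogonal projection of an $\ell$-jet onto the jets of $T$. They have analytic coefficients, and $\pi_j\tau_l=\delta_{jl}$.

Let $\mathcal D$ be the space of scalar-valued linear differential operators on $\mathbb R^m$-valued functions, with coefficients in $C^\infty(\bar\Omega)$. Let $\mathcal A\subset\mathcal D$ consist of those which annihilate $T$. For $G\in\mathcal D$, we write $\partial_iG$ for the composition.

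**Lemma 3.3** *Let $\langle\cdot,\cdot\rangle$ be a symmetric, positive semidefinite, $C^\infty(\bar\Omega)$-bilinear form on $\mathcal D$ whose values are finite signed measures on $\bar\Omega$. Call $G$ null if $\langle G,G\rangle=0$. Suppose that*

(a) *the $\pi_j$ and the entries of $\partial^\alpha L$, $|\alpha|>d$, are null;*

(b) *$\partial_i\langle G,G'\rangle=\langle\partial_iG,G'\rangle+\langle G,\partial_iG'\rangle$ in $\Omega$ for all $G,G'\in\mathcal A$;*

(c) *the measures give no mass to $\partial\Omega$, and $\int g^{-2}\langle G,G\rangle<\infty$ for every $G$ of order zero.*

*Then the form is zero.*

*Proof.* By (b), all distributional derivatives of $\langle G,G'\rangle$ are measures when $G,G'\in\mathcal A$. So these are smooth integrable functions on $\Omega$. Also, derivatives of null elements of $\mathcal A$ are null.

*Step 1: an elliptic system.* The entries of $G_\alpha=\partial^\alpha-\sum_j(\partial^\alpha\tau_j)\pi_j$ belong to $\mathcal A$. By (a), it suffices to show that they are null. Every $G=\sum p_\alpha\partial^\alpha$ in $\mathcal A$ equals $\sum p_\alpha G_\alpha$. Moreover,

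$$\partial_iG_\alpha=G_{\alpha+e_i}-\sum_j(\partial^\alpha\tau_j)\,\partial_i\pi_j, \tag{3.5}$$

where $\partial_i\pi_j\in\mathcal A$ has order at most $\ell+1$.

Put $w=(G_\alpha)_{|\alpha|\le\ell+1}$. The derivatives of $w$ generate $\mathcal A$ over $C^\infty(\bar\Omega)$, and $w,\nabla w$ generate the elements of order at most $\ell+2$. The operator $\sum A^{ij}\partial_i\partial_jG_\alpha$ has order at most $\ell+2$ if $|\alpha|\le\ell$. If $|\alpha|=\ell+1$, this holds after subtracting $\partial^\alpha L$. Thus

$$\mathcal Lw:=\sum A^{ij}\partial_i\partial_jw+\sum b_i\partial_iw+b_0w$$

is null for suitable analytic matrices $b_i$. Here $A^{ij}$ acts on each block $G_\alpha$.

*Step 2: analytic estimates.* Put $\|G\|^2=\sum_{|\gamma|\le r-2}\int\langle\partial^\gamma G,\partial^\gamma G\rangle$. Let $G$ be a vector of elements of $\mathcal A$ supported in a small ball in $\Omega$. By (b), the tensor $\nabla^rG$ satisfies (ii) for all vectors, with respect to the inner product $\int\langle\cdot,\cdot\rangle$. Freezing the coefficients and using (3.1), we get

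$$\|\nabla^2G\|\le C(\|\mathcal LG\|+\|\nabla G\|+\|G\|).$$

We use powers of a single cutoff $\chi$ supported in the ball, following Kato [9]. Let $a_s=\max_{|\gamma|=s}\|\chi^s\partial^\gamma w\|$. Apply the estimate to $\chi^{s+2}\partial^\gamma w$ with $|\gamma|=s$, and commute $\partial^\gamma$ with $\mathcal L$. This gives

$$a_{s+2}\le C(s+2)a_{s+1}+C(s+2)^2a_s+\sum_{j=1}^sC^j\frac{s!}{(s-j)!}\,(a_{s+2-j}+a_{s+1-j}+a_{s-j}).$$

The numbers $\hat a_s=a_s/s!$ therefore satisfy $\hat a_s\le\sum_{j=1}^sC_1^j\hat a_{s-j}$ for $s\ge2$. Hence $\hat a_s\le C(2C_1)^s$. The local embedding $W^{n,1}\subset L^\infty$ now gives, locally uniformly in $\Omega$,

$$\langle\partial^\gamma w,\partial^\gamma w\rangle^{1/2}\le C^{|\gamma|+1}|\gamma|!.$$

*Step 3: continuation.* This step follows Calabi's rigidity argument [1]; see also [15]. Let $H_x$ be the Hilbert space generated by the entries of all $\partial^\gamma w$, with inner product $\langle\cdot,\cdot\rangle(x)$. The series

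$$W^x(y)=\sum_\gamma\partial^\gamma w\,\frac{(y-x)^\gamma}{\gamma!}$$

converges on a ball about $x$. The inner products of its derivatives at $y$ equal those of the $\partial^\gamma w$ at $y$. Indeed, both are analytic in $y$, and by (b) they have the same Taylor series.

The derivatives of $W^x$ at any point of the ball span a dense subspace of $H_x$. On overlapping balls, the series therefore differ by a unique constant isometry. Since $\Omega$ is simply connected, they glue to one analytic map $W$ with entries in a fixed Hilbert space $H$.

For $G=\sum q_\gamma\partial^\gamma w\in\mathcal A$, put $W_G=\sum q_\gamma\partial^\gamma W$. Then $|W_G|^2=\langle G,G\rangle$, so $W_G$ is well defined, and $\partial_iW_G=W_{\partial_iG}$.

*Step 4: conclusion.* The forms $\sum_iW_{\partial_i\pi_j}\,dx_i$ are closed, so they equal $d\zeta_j$ for some maps $\zeta_j:\Omega\to H$. Put $V=W_{G_0}+\sum\tau_j\zeta_j$. By (3.5) and induction,

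$$\partial^\alpha V=W_{G_\alpha}+\sum(\partial^\alpha\tau_j)\zeta_j.$$

Hence $GV=W_G$ for all $G\in\mathcal A$.

Take the component of $V$ along any vector of $H$. All its derivatives are square integrable, so it is smooth on $\bar\Omega$. It vanishes on $\partial\Omega$ by (c), and $L$ maps it into $Y$ by (a). So it lies in $T$. Therefore $W_G=GV=0$ for all $G\in\mathcal A$. As there is no mass on $\partial\Omega$, the form is zero. $\square$

### 3.4. The certificate

Let $\mathcal C\subset\mathcal O$ be the convex cone of germs that have a certificate (2.3) with coefficients in $\mathcal O$.

**Lemma 3.4** $-\delta_{\ell+1}\in\mathcal C$.

*Proof.* Suppose not. By Zorn's lemma, choose a convex cone $\mathcal C'\supset\mathcal C$ that is maximal among those omitting $-\delta_{\ell+1}$. For each $a\in\mathcal O$, it contains $a$ or $-a$. Otherwise $-\delta_{\ell+1}=c_1+t_1a=c_2-t_2a$ with $c_i\in\mathcal C'$ and $t_i>0$, and eliminating $a$ gives a contradiction.

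Thus $\mathcal C'$ defines a total preorder $\preceq$ with $\delta_{\ell+1}\succ0$. Elements of $\mathcal I$ are equivalent to zero. So is $\operatorname{Div}P$ whenever $P\cdot\nabla g\in\mathcal B$.

For $s\ge\ell+1$, each $a\in\mathcal J_s^2$ satisfies $\pm a\preceq C\delta_s$. Hence

$$\Lambda_s(a)=\sup\{t:\ t\delta_s\preceq a\}$$

is a monotone linear functional on $\mathcal J_s^2$ with $\Lambda_s(\delta_s)=1$. Germs positive on $\Sigma$ are squares. By the Riesz theorem, the maps $a\mapsto\Lambda_s(a\,v_\alpha v_\beta^T)$ are therefore given by a positive semidefinite matrix of measures on $\Sigma$. In particular, $\Lambda_s$ vanishes on $\mathcal J\mathcal J_s^2$.

*Step 1: $\delta_{s+1}\preceq C_s\delta_s$ for $s\ge\ell+1$.* Otherwise $\Lambda_{s+1}(\delta_s)=0$, and $\Lambda_{s+1}$ vanishes on $\mathcal J_s\mathcal J_{s+1}$ by Cauchy–Schwarz. Consider the density of its matrix measure with respect to the trace. At almost every point, this density is the Gram matrix of a nonzero symmetric tensor $h$ of order $s+1$. By (3.3), $h$ satisfies (i) in Lemma 3.2.

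To check (ii), let $X,X'$ be polynomial vector fields in $x$, acting on $\mathcal O$ as total derivatives. Let $I,J$ be words of length $s$ in such fields. Put $p=Iv^a$ and $q=Jv^b$, and for $\phi\in\mathcal O$ let

$$P=\phi\,p\,\big((X'q)X-(Xq)X'\big).$$

The second derivatives of $q$ cancel in the divergence. By (3.2),

$$\operatorname{Div}P\equiv\phi\,(Xp\,X'q-X'p\,Xq)\pmod{\mathcal J_s\mathcal J_{s+1}}.$$

We have $P\cdot\nabla g\in\mathcal B$ if $X,X'\in\mathcal X$. By (3.4), the same holds if $I$ is a word in $\mathcal X$. The fields in $\mathcal X$ span $\mathbb R^n$ at interior points and the tangent hyperplane at boundary points. Since $\phi$ is arbitrary, (ii) holds almost everywhere. Lemma 3.2 gives $h=0$, a contradiction.

*Step 2.* By Step 1, the formula for $\Lambda=\Lambda_{\ell+1}$ defines a functional on all of $\mathcal J^2$. It gives measures $\mu_{\alpha\beta}$ on $\bar\Omega\times S$, not all zero. Disintegrate these countably many measures over one finite measure on $S$. For almost every $u$, the fiber measures define a form on $\mathcal D$ by $\langle\partial^\alpha,\partial^\beta\rangle=\mu^u_{\alpha\beta}$. We verify the hypotheses of Lemma 3.3 for almost every $u$.

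Property (a) follows from the orthogonality of $v$ and from (3.3).

For (b), note that $D_iv_\alpha=v_{\alpha+e_i}-\partial^\alpha(D_i\mathbf c)(x)$. Here $D_i\mathbf c\in T_{\mathbf c}$ vanishes when $v=0$. At $\mathbf c=u$, the part of $D_iv_\alpha$ that is linear in $v$ is thus given by an operator

$$\theta_{i\alpha}=\partial^{\alpha+e_i}-\sum_j(\partial^\alpha\tau_j)\Gamma_{ij},$$

with $\Gamma_{ij}$ independent of $\alpha$. Apply $\Lambda$ to $D_i(g\,\phi(x)\,b(\mathbf c)\,v_\alpha v_\beta^T)$, where $\phi$ is a polynomial and $b$ is a polynomial in the moments of $\mathbf c$. Countably many such tests suffice by density. They give, in $\Omega$,

$$\partial_i\langle\partial^\alpha,\partial^\beta\rangle=\langle\theta_{i\alpha},\partial^\beta\rangle+\langle\partial^\alpha,\theta_{i\beta}\rangle.$$

The terms containing $\Gamma_{ij}$ cancel for operators in $\mathcal A$. This proves (b).

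For (c), write $\mu_\alpha=\operatorname{tr}\mu_{\alpha\alpha}$. The flux $P=|v_\alpha|^2g\nabla g/(g+\eta)$ gives

$$\int\frac{\eta|\nabla g|^2}{(g+\eta)^2}\,d\mu_\alpha\le C_\alpha.$$

Letting $\eta\to0$ shows that there is no boundary mass. Since the entries of $v_0$ lie in $\mathcal B$, we may also use $P=|v_0|^2\nabla g/(g+\eta)$. Put $I_\eta=\int(g+\eta)^{-2}d\mu_0$. Cauchy–Schwarz and $|\nabla g|^2+g^2\ge c>0$ give $I_\eta\le C(I_\eta^{1/2}+1)$. So $\int g^{-2}d\mu_0<\infty$, which proves (c).

By Lemma 3.3 almost every fiber form is zero. This contradicts $\Lambda(\delta_{\ell+1})=1$. $\square$

*Proof of Theorem 3.1.* For $u\in M$, let $\psi(\cdot,u)$ be the mean zero solution of

$$\Delta\psi=f(j^1u)-F[u]\ \text{ in }\Omega,\qquad \nabla\psi\cdot\nabla g=0\ \text{ on }\partial\Omega.$$

It is jointly analytic near $\bar\Omega\times M$. This follows from the complexification argument of Section 3.2 and analytic regularity for the Neumann problem [17]. Put $P=\nabla_x\psi(x,\mathbf c)$. Then $P\cdot\nabla g\in g\mathcal O$, and by (3.2),

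$$f\equiv F[\mathbf c]+\operatorname{Div}P\pmod{\mathcal J_{\ell+1}}. \tag{3.6}$$

Let $\beta(u)$ be the coefficient vector of the polynomial $E[u]\in Y$. By the first variation formula, the local gradient ideal of $F|_M$ is contained in the ideal $(\beta)$. An analytic germ is constant on its complex critical set. By Rückert's Nullstellensatz, near each $u\in S$ some power of $F-F[u]$ therefore lies in $(\beta)$.

So $F$ takes finitely many values $t_j$ on $S$. For large $\kappa$, the polynomial $q(t)=\prod(t-t_j)^\kappa$ satisfies $q(F)\in(\beta)$ locally along $S$. By Cartan's Theorem B [2], this holds with global analytic coefficients on a neighborhood of $S$.

The entries of $\beta(\mathbf c)$ are polynomial combinations of the derivatives $\partial^\alpha(E[\mathbf c])(x)$, $|\alpha|\le d$. These derivatives are congruent to $D^\alpha E$ modulo $\mathcal J_\ell$. Hence

$$q(F[\mathbf c])\in\mathcal I+\mathcal J_{\ell+1}. \tag{3.7}$$

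We finish with the truncated square root of [5] and a completion of the square as in [19]. Let $s_\varepsilon$ be the Hermite interpolant of $\sqrt{t-f_S+\varepsilon}$ at the roots of $q$. Then $t-f_S+\varepsilon=s_\varepsilon^2+qp_\varepsilon$. Both $s_\varepsilon$ and $p_\varepsilon$ have bounded degree and coefficients $O(\varepsilon^{-2\kappa})$. By (3.6) and (3.7),

$$f-f_S+\varepsilon=s_\varepsilon(F[\mathbf c])^2+\operatorname{Div}P+\sum_it_i(\varepsilon)(\iota_i+j_i),$$

with finitely many fixed $\iota_i\in\mathcal I$ and $j_i\in\mathcal J_{\ell+1}$, and with $t_i(\varepsilon)=O(\varepsilon^{-2\kappa})$. Since $C\delta_{\ell+1}-j_i^2$ is SOS for large $C$, Lemma 3.4 gives a fixed certificate for each $-j_i^2$. Insert these into the identity

$$tj+\varepsilon=\Big(\sqrt\varepsilon+\frac{tj}{2\sqrt\varepsilon}\Big)^2+\frac{t^2}{4\varepsilon}(-j^2),$$

and rescale $\varepsilon$. The result is a stable certificate. $\square$

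## 4. Convergence of the Lower Bounds

It remains to place the carriers inside the region where the certificate holds.

**Lemma 4.1** *Let $W$ be an open neighborhood of $\Sigma_l$. For all large $k$, the carrier of every admissible sequence on $J^k$ projects into $W$.*

*Proof.* Take any carriers $Z_k$, with $k$ tending to infinity. Let $Z_\infty$ be the closed set of coordinatewise subsequential limits of their points. By compactness it suffices to prove $Z_\infty\subset\Sigma$. Every point of $Z_\infty$ satisfies all the bounds $|u^a_\alpha|\le r_{|\alpha|}$ and all the equations $D^\alpha E=0$.

First take $\varphi=|u|^2-C_0g$ and $w=-\nabla g$. For large $C_0$, independent of $k$, we have $w\cdot D\varphi>0$ on $K\cap\{\varphi\ge0\}$. Also $\varphi=0$ on $B$. Lemma 2.2, applied with any $t>0$, gives

$$|u|^2\le C_0g\qquad\text{on }Z_k\text{ and on }Z_\infty. \tag{4.1}$$

Now let $z\in Z_\infty$ lie over $x$, and pass to a subsequence with $z_k\in Z_k$ and $z_k\to z$. Put $\rho=1/(4nR)$. The Taylor series $U$ of $z$ converges on the ball of radius $2\rho$ about $x$. Let $0<|y-x|<\rho$ and $(x,y]\subset\Omega$. If $x\in\partial\Omega$, assume also $(y-x)\cdot\nabla g(x)>0$. We claim that the jet of $U$ at $y$ belongs to $Z_\infty$.

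For a jet $\tilde z$ over $\tilde x$, let $\mathcal T_k(\tilde z)$ be its Taylor polynomial of degree $k-1$. Put

$$\psi_k(\tilde z)=\int_{|\xi-x|<\rho}|\mathcal T_k(\tilde z)(\xi)-U(\xi)|^2\,d\xi.$$

Total differentiation telescopes:

$$D_i\mathcal T_k(\tilde z)(\xi)=\sum_{|\alpha|=k-1}\tilde u_{\alpha+e_i}\frac{(\xi-\tilde x)^\alpha}{\alpha!}.$$

Hence $D\psi_k=O(k2^{-k})$ on the part of the box where $|\tilde x-x|\le\rho$. Also $\psi_k(z_k)\to0$.

Fix $\eta>0$. Put $w=y-x$ and $\vartheta(\tilde x)=w\cdot(\tilde x-x)-C_1\operatorname{dist}(\tilde x,[x,y])^2$. For large $C_1$, the set $\{\vartheta\ge-1\}$ lies within distance $\rho$ of $x$, and it meets $\partial\Omega$ only where $w\cdot\nabla g>0$. On this set, $w\cdot\nabla\vartheta\ge|w|^2$ except within distance $\eta$ of $y$.

Suppose that $\psi_k\ge\eta$ at all points of $Z_k$ with $|\tilde x-y|\le\eta$. Let $\varphi=\vartheta-C_2\psi_k$, where $C_2\eta>1+\max\vartheta$. For large $k$, Lemma 2.2 gives $\varphi\le-1$ on $Z_k$. This contradicts $\varphi(z_k)\to0$.

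So for all large $k$ there is a point of $Z_k$ with $|\tilde x-y|\le\eta$ and $\psi_k<\eta$. Letting $k\to\infty$ and then $\eta\to0$ proves the claim.

Thus every interior germ in $Z_\infty$ continues analytically along all paths in $\Omega$ and remains in $Z_\infty$. By (A1) it defines a single-valued solution on $\Omega$. This solution obeys the derivative bounds, and it vanishes on $\partial\Omega$ by (4.1). So it lies in $S$. For a jet over the boundary, the claim shows that $U$ agrees with an element of $S$ near an inward segment. That jet therefore lies in $\Sigma$ too. $\square$

*Proof of Theorem 1.1.* Integrating (1.2) along any $u\in S$ gives $\gamma\le F[u]$. Hence $f^*_{k,N}\le f_S$.

Theorem 3.1 gives a stable certificate for $f-f_S$ on a neighborhood $W$ of some $\Sigma_l$. Choose $k_0\ge l+2$ so that Lemma 4.1 applies for $k\geq k_0$. Proposition 2.3 then gives the exponential bound.

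Finally, a minimizer in $C^{2,\theta}(\bar\Omega)$ solves $E[u]=0$. It is analytic on $\bar\Omega$ by Morrey's theorem, so it belongs to $S$ when $R$ is large. $\square$

## 5. Optimal Control

Consider the problem

$$\min\ h(y(1))+\int_0^1\Big(f_0(t,y)+\tfrac12|a|^2\Big)dt,\qquad \dot y=b_0(t,y)+\sum_ia_ib_i(t,y),\quad y(0)=y_0,$$

with polynomial data and bounded measurable controls $a$. Pontryagin's equations now play the role that the KKT system plays in [5]. Put

$$H=f_0+p\cdot b_0-\tfrac12\sum_i(p\cdot b_i)^2,\qquad D=\partial_t+H_p\cdot\partial_y-H_y\cdot\partial_p,$$

and let $f=H-p\cdot H_p+D(t\,h(y))$. Along a trajectory of $D$, the integral $\int_0^1f\,dt$ is the cost of the control $a_i=-p\cdot b_i$.

Use (1.2) with $z''=z'=z=(t,y,p)$, the bounds $|y_i|,|p_i|\le R$, and

$$g=t(1-t),\qquad \mathcal I=0,\qquad \mathcal B=\big(g,\ (1-t)(y-y_0),\ t(p-\nabla h(y))\big).$$

Let $S$ be the set of trajectories on $[0,1]$ that stay in the box and satisfy $y(0)=y_0$ and $p(1)=\nabla h(y(1))$. Let $f_S$ be their least cost. If an optimal control exists, the maximum principle shows that $f_S$ is the optimal value for large $R$.

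**Theorem 5.1** *If $S\ne\emptyset$, there are $C,c>0$ such that $0\le f_S-f^*_N\le Ce^{-cN}$ for all large $N$.*

*Proof.* The first inequality follows by integration. Let $\Sigma$ be the union of the graphs of the elements of $S$. We show that every carrier $Z$ lies in $\Sigma$.

Let $\zeta$ be the trajectory through a point of $Z$ at time $t_0$. Suppose that $\zeta(t_1)$ is outside the box for some $t_1\in[t_0,1]$, or that $\zeta$ violates the terminal condition at $t_1=1$. Extend $\zeta$ from a neighborhood of $[t_0,t_1]$ to a $C^1$ curve, and put

$$\varphi=t-t_0-C_1(t-t_1)_+^2-C_2e^{-C_3t}|(y,p)-\zeta(t)|^2.$$

If $C_3$ is at least twice a Lipschitz constant of the flow field, the last term, with its sign, has nonnegative $D$-derivative for $t$ near $[t_0,t_1]$. Take $\eta$ small and $C_1,C_2$ large. Then $D\varphi\ge1$ on $K\cap\{\varphi\ge-\eta\}$, and this set contains no point of $B$ with $t=1$. Lemma 2.2 with $w=1$ gives $\varphi\le-\eta$ on $Z$. But $\varphi=0$ at the chosen point. The argument backward in time is the same, with $w=-1$. So $Z\subset\Sigma$.

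Near $\Sigma$, the following quantities of the trajectory through $z$ are analytic first integrals: its initial value, its cost $F$, and its boundary defects

$$\beta_0=y(0)-y_0,\qquad \beta_1=p(1)-\nabla h(y(1)).$$

The entries of $(1-t)\beta_0$ and $t\beta_1$ lie in the analytic ideal generated by $\mathcal B$. Hence

$$-|\beta_0|^2-|\beta_1|^2=D\big((1-t)|\beta_0|^2-t|\beta_1|^2\big)$$

is a certificate. It replaces Lemma 3.4.

Integrating $f-F$ along trajectories from time zero gives $f=F+DP$, with $P$ divisible by $g$. This replaces (3.6).

Hamilton's equations give $dF=p(0)\cdot dy(0)-\beta_1\cdot dy(1)$. So on the space of initial values with $\beta_0=0$, the gradient ideal of $F$ lies in $(\beta_1)$. As before, $q(F)\in(\beta_0,\beta_1)$ for a polynomial $q$ whose roots are the costs of elements of $S$. This replaces (3.7).

The last step in the proof of Theorem 3.1 now gives a stable certificate, and Proposition 2.3 applies. $\square$

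## 6. Examples

**Example 6.1 (the rate is optimal).** Let $\Omega=(1,2)$ and $f=\frac12x^3u'^2-(3x-4)u'$. The minimizer is $u_*=1-3/x+2/x^2$. Along it, $f=-(3x-4)^2/(2x^3)$, which has residue $-9/2$ at the origin. Take $R$ so large that $u_*\in S$, and fix $k$.

Substituting $u_*$ into (1.2) gives $f-\gamma=\sigma+P'$. Here $\sigma$ and $P$ are Laurent polynomials with exponents $O(N)$, $\sigma\ge0$ on $[1,2]$, and $P(2)\ge P(1)$. A derivative has no residue, so $\sigma$ has residue $-9/2$. The coefficients of such a Laurent polynomial are bounded by $e^{CN}\int_1^2|\sigma|$. Therefore

$$f^*-\gamma\ge\int_1^2\sigma\,dx\ge e^{-CN},$$

and so $f^*-f^*_{k,N}\ge e^{-CN}$.

**Example 6.2 (the ideal is needed).** Let $\Omega=(0,\pi)$, $m=3$ and

$$f=|u'|^2-|u|^2+\mathrm{Mo}(u),$$

where $\mathrm{Mo}$ is the Motzkin sextic, which is nonnegative but not SOS. Wirtinger's inequality gives $f^*=F[0]=0$, and Theorem 1.1 applies. We show that if $\mathcal I_N$ is deleted from (1.2), then for each fixed $k$ and $R$ the error is at least $N^{-55}$ for large $N$.

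Suppose that $f+\varepsilon$, with $\varepsilon=N^{-55}$, has such a certificate for infinitely many $N$. Substitute $u=a\sin x$, with $a$ in a small cube about the origin of $\mathbb R^3$, and average over $x$. We get

$$\kappa\,\mathrm{Mo}(a)+\varepsilon=\|W(a)\|^2,\qquad\kappa>0.$$

Here $W$ is a direct sum of Hilbert space valued polynomials in $a$ of degree at most $N$, each multiplied by the square root of a generator of $\mathcal Q$ or of $1$. Each such factor is either independent of $a$, or smooth and bounded below. By Markov's inequality, the fourth derivatives of $W$ are $O(N^8)$.

With $\rho=N^{-9}$, the map $\rho^{-3}W(\rho a)$ is thus within $O(1/N)$ of a cubic polynomial on the unit cube. Its squared norm is $\kappa\,\mathrm{Mo}(a)+1/N$. The cone of SOS polynomials of degree at most six is closed, so $\mathrm{Mo}$ would be SOS. This is a contradiction.

## 7. Conclusions

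Under (A1), (A2) and attainment at a smooth map, the hierarchy (1.2) converges exponentially to the global minimum once $R$ and then $k$ are large. The certificate needs to exist only near the solution set, because the moment functionals concentrate there. Degenerate critical points cause no loss of the exponential rate, because the energy is locally constant on that set, as in [5].

Our estimate concerns the size of the SDP, and we have not studied its conditioning or bit complexity. As with the ball in Lasserre's original hierarchy [13], a valid $R$ must be supplied. Effective bounds for $k_0$ and $c$, multiply connected domains and constrained controls are not treated here.
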